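# How to optimally prune uniform tropical trees with finitely many payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loddo and Saiu proved that α-pruning is sound over rational tropical algebras, and left open how much pruning saves. We strengthen their theorem to one of soundness and optimality. With one more rule, a uniform game tree over any finite rational tropical algebra can be evaluated by reading, up to a constant factor, as few leaves as randomized α-β needs for a win/lose game. For binary trees with $n$ leaves this is $O(n^{0.7537\ldots})$ in expectation, which is optimal for every nontrivial algebra. The bound extends to infinite algebras with commutative choice and finitely many payoffs, with a constant depending on the game value. If both operations commute, the comparison with optimal win/lose search holds on finite trees of any shape. Finally, for min-plus games over the natural numbers, the optimal cost on uniform binary trees of value at most $v\ge1$ is $\Theta(\min\{n,\ n^{0.7537\ldots}v^{0.4925\ldots}\})$. The original rules cannot attain this bound, even with the best move ordering.

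## 1 Introduction

A chess player who has found one refutation of a move does not look for a second. This observation is the basis of *α-β pruning* [1]. About any such technique we can ask whether it preserves the game value, and whether a different technique could look at less of the tree.

Loddo and Saiu [2] answered the first question for *tropical games*, where one player chooses and the other accumulates costs. Their main theorem says that a term converging to a value can still reach it after two pruning rules are added. They describe their pruning as less effective than α-β, whose power they recover when the dual game is also tropical. They leave an asymptotic analysis as future work.

The correctness of α-β is well understood for distributive lattices [3,4,5] and has been machine-checked [6,7]. For win/lose games on uniform trees the second question is also settled: random move ordering is optimal [8,9,10]. The lower bound for binary trees was recently extended to all tree shapes [11]. These results do not cover accumulated costs. Additive costs can be handled by best-first search [12,13] or AND/OR branch-and-bound [14], but we know of no comparable optimality theorem for them, nor for general tropical algebras.

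Our main contribution is Theorem 1 (Section 4). It proves *every* reduction of an enlarged system sound. It also shows that over every finite rational tropical algebra a uniform game costs no more than a win/lose game, up to a constant factor. No hypothesis on the dual game, no total order and no commutativity is needed. Under commutativity hypotheses the result extends to infinite algebras with finitely many payoffs, where the constant depends on the value, and to arbitrary finite trees. When choice is commutative and idempotent, rationality is also necessary for any worst-case saving.

We conclude with the min-plus algebra over the natural numbers, used in [2] for approximated parsing. On uniform trees we determine the optimal cost, up to constants, in terms of both size and value. We also separate it polynomially from what the original rules can achieve (Section 5).

## 2 Combinatorial game syntax and semantics

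We recall the framework of [2] and add a measure of cost.

### 2.1 Syntax

**Definition 1 (Game tree).** A *game tree* is an ordered, finitely branching tree. Its nodes are called *positions*, and each internal node belongs to the player $\mathcal P$ or to the opponent $\mathcal O$.

Fix $b,d\ge2$. The *uniform tree* $T_0$ is a leaf. The root of $T_{h+1}$ is a $\mathcal P$-node with $b$ children, each an $\mathcal O$-node with $d$ copies of $T_h$ below it. Thus $T_h$ has $n=(bd)^h$ leaves. It is *binary* if $b=d=2$.

**Definition 2 (Strategy).** A *strategy* starts at the root and keeps one child of each $\mathcal P$-node it reaches, and all children of each $\mathcal O$-node it reaches. A *counter-strategy* is defined with the roles exchanged.

In a finite tree, a strategy and a counter-strategy share exactly one leaf, the end of the match played between them.

### 2.2 Semantics

A *game* consists of a tree, a set $\mathbb U$ with associative operations $\oplus$ and $\odot$, and a *payoff* in $\mathbb U$ at each leaf. The *value* of a finite game is computed with $\oplus$ at $\mathcal P$-nodes and $\odot$ at $\mathcal O$-nodes.

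**Small-step semantics.** A *term* is a position, a value, or a nonempty list of terms $\sum\langle t_1\dots t_m\rangle$ or $\prod\langle t_1\dots t_m\rangle$. The *basic rules*, applicable in any context, are the following.

- [Payoff] replaces a leaf by its payoff.
- [Expand] replaces an internal node by the list of its children, under $\sum$ for $\mathcal P$ and under $\prod$ for $\mathcal O$.
- [Reduce] combines two adjacent values, by $\oplus$ under $\sum$ and by $\odot$ under $\prod$.
- [Return] replaces a list consisting of one value by that value.

If $\rho$ assigns values to the occurrences of positions in $t$, we write $t[\rho]$ for the resulting value of $t$. We write $t[u]$ when they all receive $u$.

**Definition 3 (Cost).** An *algorithm* knows the tree, the algebra and the set of allowed payoffs. It may toss coins, and it reads payoffs one at a time. Its *cost* on a game is the expected number of leaves read. It is *exact* if it never errs, and *bounded-error* if it errs with probability at most $1/3$ on each game. A *policy* is an algorithm that chooses rewrite steps, reading leaves through [Payoff].

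## 3 α-β pruning

In a *win/lose game* each leaf is won or lost. A $\mathcal P$-node is won if some child is, and an $\mathcal O$-node is won if all children are. Let $R(T)$ be the least worst-case cost of an exact algorithm for these games on $T$.

*Randomized α-β* visits children in uniformly random order, and leaves a node as soon as its outcome is known. To describe its cost, put

$$
\begin{pmatrix}w_h\\ l_h\end{pmatrix}=M^h\begin{pmatrix}1\\1\end{pmatrix},\qquad
M=\begin{pmatrix}1&\frac{b-1}2\\0&b\end{pmatrix}\begin{pmatrix}d&0\\ \frac{d-1}2&1\end{pmatrix}.
$$

The entries of $M$ are positive, so $w_h$ and $l_h$ are $\Theta(\lambda^h)$, where $\lambda$ is the larger root of the characteristic polynomial

$$(x-b)(x-d)-\tfrac14(b-1)(d-1)x.$$

Evaluating this polynomial at $\max\{b,d\}$ and at $bd$ gives

$$\max\{b,d\}<\lambda<bd. \tag{1}$$

For binary trees, $\lambda=(17+\sqrt{33})/8$ and $\lambda^h=n^{0.7537\ldots}$.

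A random *critical game* with a prescribed outcome is generated from the root down. Each internal node independently picks a uniformly random *special* child and passes its outcome to it. The other children are lost below a $\mathcal P$-node, and won below an $\mathcal O$-node.

The next lemma is due to Saks and Wigderson [9] and Santha [10]. We include the argument because we need this distributional form.

**Lemma 1 (Win/lose games).** On $T_h$:

(i) Randomized α-β has cost at most $w_h$ on won games and at most $l_h$ on lost games.

(ii) Suppose an algorithm finds the outcome with probability at least $2/3$ on both the won and the lost critical game. Then it reads on average at least $w_h/3$ leaves of the former and $l_h/3$ leaves of the latter.

*Proof.* (i) At a won $\mathcal O$-node the search visits $d$ won children. At a lost one it visits one lost child and, on average, at most $(d-1)/2$ won children. The case of $\mathcal P$-nodes is dual. These are the two factors of $M$.

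(ii) Charge $x$ for reading a won leaf and $y$ for reading a lost one. Suppose the lowest internal nodes belong to $\mathcal O$. We simulate the algorithm on the tree having these nodes as its leaves. The simulation draws their special children itself. It answers "won" for a non-special child, and reads the parent when a special child is requested. The error probabilities are unchanged.

Fix a lowest node $g$, the outcomes of all lowest nodes, the special children of the others, and the coins. Let $j$ be the number of children of $g$ read when they all answer "won". The simulation reads $g$ with probability $j/d$. If $g$ is won, the original algorithm pays $jx=(j/d)\,dx$ below it. If $g$ is lost, it pays on average at least

$$\frac1d\Big(\sum_{i=1}^j\big((i-1)x+y\big)+(d-j)jx\Big)\ \ge\ \frac jd\Big(y+\frac{d-1}2x\Big).$$

So the simulation, with charges $dx$ and $y+(d-1)x/2$, pays no more on average than the original. A layer of $\mathcal P$-nodes is removed dually.

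Starting from charges $(1,1)$ we end with a single leaf and charges $(w_h,l_h)$. This leaf is read with a probability $q$ independent of its outcome. The two error probabilities sum to at least $1-q$, hence $q\ge1/3$. ∎

Loddo and Saiu keep the player's half of α-β, in the form of two rules:

$$\textstyle\text{[Will]}\quad \sum\langle\alpha\ \prod\langle\beta\ \sum\langle\vec t_1\rangle\ \vec t_2\rangle\ \vec t_3\rangle\ \to\ \sum\langle\alpha\ \prod\langle\beta\ \sum\langle\alpha\ \vec t_1\rangle\ \vec t_2\rangle\ \vec t_3\rangle$$

$$\textstyle\text{[Cut]}\quad \sum\langle\alpha\ \prod\langle\beta\ \vec t_1\rangle\ \vec t_2\rangle\ \to\ \sum\langle\alpha\ \vec t_2\rangle\qquad\text{if }\alpha\oplus\beta=\alpha.$$

Here $\alpha,\beta$ are values and the $\vec t_i$ are sequences of terms.

## 4 Tropical games

We often write $xy$ for $x\odot y$.

**Definition 4 (Rational tropical algebra [2]).** An algebra $(\mathbb U,\oplus,\odot)$ is *tropical* if both operations are associative and $\odot$ distributes over $\oplus$ on both sides. It is *rational* if it also has neutral elements $\mathbf 0$ for $\oplus$ and $\mathbf 1$ for $\odot$, and $x\oplus yxz=x$ for all $x,y,z$.

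Special cases of rationality are $x\oplus x=x$, $\ \mathbf 1\oplus x=\mathbf 1$ and $x\mathbf 0=\mathbf 0x=\mathbf 0$. Games with payoffs $\mathbf 1$ (won) and $\mathbf 0$ (lost) are therefore win/lose games, unless $\mathbf 0=\mathbf 1$, in which case $\mathbb U$ has one element.

When $\oplus$ is commutative, we put $x\le y$ iff $x\oplus y=x$. This is a partial order with meet $\oplus$, least element $\mathbf 1$ and greatest element $\mathbf 0$. By distributivity, $\odot$ is monotone.

Let $[\sigma]$ be the left-to-right product of the payoffs of a strategy $\sigma$. Order strategies lexicographically by their choices, listed depth-first. Expanding products by distributivity gives the familiar formula for a finite game:

$$\text{value}=\bigoplus_\sigma\,[\sigma],\quad\text{summed in this order.} \tag{2}$$

### 4.1 Soundness of tropical pruning

The *extended system* consists of the basic rules, [Will], [Cut] and

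$$\text{[Settle]}\qquad t\to v\qquad\text{if }t[\rho]=v\text{ for every assignment }\rho.$$

Its premise is easy to test in the cases we use. If $\oplus$ is commutative, monotonicity reduces it to $t[\mathbf 1]=t[\mathbf 0]=v$. If $\mathbb U$ is finite, the set of possible values can be computed bottom-up. Comparing optimistic and pessimistic values is an old idea, found for instance in B\* [15]. The work lies in making the rule applicable after few reads.

**Lemma 2 (Soundness of all reductions).** Over a rational tropical algebra, no term reduces to two different values in the extended system. If $t$ converges to $v$ by the basic rules, then so does every term to which $t$ reduces in the extended system.

*Proof.* Take two reductions from $t$ to values, and a number $N$ exceeding both lengths. Truncate the tree below each position of $t$ at depth $N$, giving the nodes at that depth the value $\mathbf 0$. Interpret each position by its value in the truncated tree.

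The basic steps in both reductions preserve the value of the term, and so does [Settle]. For [Will] and [Cut] this follows from the identities of [2]:

$$\alpha\oplus\beta(\alpha\oplus x)y=\alpha\oplus\beta\alpha y\oplus\beta xy=\alpha\oplus\beta xy,$$

$$\alpha\oplus\beta y=\alpha\oplus\beta\oplus\beta y=\alpha\oplus\beta=\alpha\qquad\text{when }\alpha\oplus\beta=\alpha.$$

Hence the two final values agree.

If $t$ converges by the basic rules, all its positions have finite trees. The same is then true of any reduct. That reduct therefore converges by the basic rules, and its value is $v$ by the first part. ∎

### 4.2 Searching for patterns

In this subsection the algebra is rational, $\oplus$ is commutative, and payoffs lie in a finite set $\Gamma$. We regard $\Gamma$ as an alphabet. Write $[w]$ for the product of a word $w$, and $[W]=\bigoplus_{w\in W}[w]$ for a finite set of words. In particular $[\varepsilon]=\mathbf 1$ and $[\emptyset]=\mathbf 0$.

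**Definition 5 (Pattern).** A *pattern of degree $m$* is a language

$$p=A_0^*\{\varepsilon,a_1\}A_1^*\cdots\{\varepsilon,a_m\}A_m^*,\qquad A_i\subseteq\Gamma,\quad a_i\in\Gamma\cup\{\varepsilon\}.$$

For $i\le j$, its part from $A_i^*$ to $A_j^*$ is a pattern $p_{ij}$ of degree $j-i$.

We use two classical results. A *well-quasi-order* is a quasi-order in which every infinite sequence has terms $x_i\le x_j$ with $i<j$.

- Finite sequences over a well-quasi-order are well-quasi-ordered by embedding, that is, by termwise comparison with a subsequence (Higman [16]).
- A language over a finite alphabet that is closed under deleting letters is a finite union of products of factors $A^*$ and $\{\varepsilon,a\}$ (see [17]).

Padding with trivial factors turns each such product into a pattern.

**Lemma 3 (Finite determination).** For every $v\in\mathbb U$ there is a number $k(v)$ with the following property. If two finite sets of words $W,W'$ meet the same patterns of degree at most $k(v)$, and $[W]=v$, then $[W']=v$.

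*Proof.* Let $B$ be the set of all values $[W]$. We may assume $v\in B$. For $u\in B$ put $D_u=\{w: u\not\le[w]\}$. Since $\oplus$ is the meet,

$$u\le[W]\iff W\cap D_u=\emptyset. \tag{3}$$

Deleting a letter replaces a factor by $\mathbf 1$, so it can only lower $[w]$. Thus $D_u$ is closed under deletion, and is a finite union of patterns.

We claim that $B$ is well-quasi-ordered. Represent each $D_u$ as a finite list of patterns, each a finite list over a finite set of factors. Apply Higman's lemma twice. In any infinite sequence from $B$, the representation of some $D_u$ then embeds in that of a later $D_{u'}$. Every factor contains $\varepsilon$, so $D_u\subseteq D_{u'}$. Write $u'=[W']$. By (3), $W'$ avoids $D_{u'}$. It therefore avoids $D_u$, and $u\le u'$. This proves the claim.

It follows that $\{u\in B:u>v\}$ has finitely many minimal elements $u_1,\dots,u_r$, and that each of its elements lies above one of them. By (3), $[W]=v$ exactly when $W$ avoids $D_v$ and meets every $D_{u_i}$. Let $k(v)$ bound the degrees of the patterns making up these $r+1$ languages. ∎

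A *labeling* $f$ gives each leaf a letter of $\Gamma$, the empty word $\varepsilon$, or a forbidden symbol $\bot$. Let $W(f)$ be the set of words read along the strategies that avoid $\bot$. If we interpret $\varepsilon$ as $\mathbf 1$ and $\bot$ as $\mathbf 0$, then by (2) the game has value $[W(f)]$. We say that the tree *matches* $p$ if $W(f)$ meets $p$, and use the same word for subtrees.

**Lemma 4 (Matching in uniform trees).** For every pattern $p$, an exact algorithm decides whether a labeling of $T_h$ matches $p$ at cost $O(\lambda^h)$. The constant depends only on $b$, $d$ and the degree of $p$.

*Proof.* We use induction on the degree $m$. Matching $A_0^*$ is the win/lose game whose won leaves have labels in $A_0\cup\{\varepsilon\}$, so Lemma 1 applies.

Let $m\ge1$. A leaf is simply read. The root of $T_{h+1}$ matches $p$ iff one of its $b$ children does. Such a child, with children $x_1,\dots,x_d$, matches $p$ iff there are indices

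$$0=i_0\le i_1\le\dots\le i_d=m$$

such that each $x_r$ matches $p_{i_{r-1}i_r}$.

First test every $x_r$ against every $p_{ij}$ of degree less than $m$. By induction this costs $O(\lambda^h)$. It decides all sequences of indices except those that jump from $0$ to $m$ in one step.

Call $r$ a *pivot* if $x_1,\dots,x_{r-1}$ match $A_0^*$ and $x_{r+1},\dots,x_d$ match $A_m^*$. The pivots are now known, and a jump can succeed only at a pivot.

- If there is no pivot, no further test is needed.
- If there are two pivots $r<r'$, then $x_1,\dots,x_r$ match $A_0^*$ and the others match $A_m^*$. Since $A_0^*A_m^*\subseteq p$, the answer is yes.
- If there is exactly one pivot $r$, test $x_r$ against $p$ recursively.

Each $\mathcal O$-node thus makes at most one recursive call of degree $m$. The worst-case cost satisfies $c(h+1)\le b\,c(h)+O(\lambda^h)$. Since $b<\lambda$ by (1), we get $c(h)=O(\lambda^h)$. ∎

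When the order of letters does not matter, the shape of the tree can be arbitrary.

**Lemma 5 (Matching up to permutation).** Let $T$ be a finite tree and $p$ a pattern of degree $m$. An exact algorithm decides whether some word of $W(f)$ has a permutation in $p$, at cost at most $(m+1)!\,R(T)$.

*Proof.* Let $A=\bigcup_iA_i$, and let $S$ be the multiset of the letters $a_i$ outside $A$. We seek a strategy that avoids $\bot$ and whose letters outside $A$ form a sub-multiset of $S$. Call it a *solution* of $(f,S)$.

Run an optimal exact win/lose algorithm on $T$, with the labels in $A\cup\{\varepsilon\}$ counted as won. If the game is won, answer yes. Otherwise it remains lost when all unread leaves are declared won, because the algorithm is exact. So we know a counter-strategy whose set of leaves $C$ has no label in $A\cup\{\varepsilon\}$.

For each letter $a$ of $S$ define a labeling $f_a$. It agrees with $f$ outside $C$. On $C$ it replaces $a$ by $\varepsilon$, and every other label by $\bot$. A strategy has exactly one leaf in $C$. Hence it solves $(f,S)$ iff it solves $(f_a,S-a)$ for some $a$ in $S$.

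Solve these instances recursively. Reading a label of $f_a$ requires at most one label of $f$. The number of win/lose searches satisfies $N(0)=1$ and $N(m)\le1+mN(m-1)$, so $N(m)\le(m+1)!$. ∎

**Proposition 1 (Pattern policy).** There is a policy that reduces each game on $T_h$ to its value $v$ at cost $O(\lambda^h)$. If $\odot$ is commutative, every finite tree $T$ has a policy of cost $O(R(T))$. The constants depend only on the algebra, $\Gamma$ and $v$, and in the first case on $b,d$.

*Proof.* The policy works in stages $k=0,1,2,\dots$ and does not need to know $v$. At stage $k$ it tests all the finitely many patterns of degree $k$ by Lemma 4, using [Expand] and [Payoff] to read leaves. It then tries [Settle] on the whole term.

Suppose it reaches the end of stage $k(v)$ with term $t$. Let $f$ be the actual labeling. Obtain $f_\varepsilon$ and $f_\bot$ by relabeling all unread leaves with $\varepsilon$ and with $\bot$, respectively. With the same coins, the tests run identically on all three labelings. As the tests are exact, the three labelings match the same patterns of degree at most $k(v)$. By Lemma 3,

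$$t[\mathbf 1]=[W(f_\varepsilon)]=v=[W(f_\bot)]=t[\mathbf 0].$$

So [Settle] applies, after a number of tests that is bounded independently of the tree.

For commutative $\odot$, use Lemma 5 instead. Then apply Lemma 3 to the closures of the three sets of words under permutation, which have the same values as the sets themselves. ∎

### 4.3 Non-commutative choice

Definition 4 also allows an *ordered* choice, such as "take the first alternative different from $\mathbf 0$". For finite algebras we can remove the commutativity of $\oplus$.

**Proposition 2 (Finite algebras).** Over any finite rational tropical algebra, some policy evaluates every game on $T_h$ at cost $O(\lambda^h)$.

*Proof.* Put $x\sim y$ if $x\oplus y\oplus x=x$ and $y\oplus x\oplus y=y$. By McLean's theorem on idempotent semigroups [18], $\sim$ is a congruence for $\oplus$ with commutative quotient, and

$$x\oplus y\oplus z=x\oplus z\qquad\text{whenever }x\sim y\sim z. \tag{4}$$

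Distributivity makes $\sim$ a congruence for $\odot$ too. The quotient $\bar{\mathbb U}$ is thus a finite rational tropical algebra with commutative $\oplus$. By Proposition 1, the *class* of the value of any copy of $T_i$ can be computed at cost $O(\lambda^i)$, with a constant independent of that value.

*Finding a strategy.* Say that an element *improves* $u\in\bar{\mathbb U}$ if its class is not $\ge u$. A sum improves $u$ iff one of its summands does. Given $u$ and a strategy $\sigma$, we show how to find the first $\tau$ after $\sigma$ such that $[\tau]$ improves $u$, or to learn that there is none, at cost $O(\lambda^h)$.

A *block* is the set of strategies with a given initial sequence of choices. It is an interval in the order of (2). Its sum is the product of the values of the leaves and undecided $\mathcal P$-nodes at which these choices stop.

Compute the classes of all grandchildren of the $\mathcal P$-nodes of $\sigma$. Since $d<\lambda$, this costs

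$$O\Big(\sum_{j<h}d^j\lambda^{h-j}\Big)=O(\lambda^h).$$

The strategies after $\sigma$ split into blocks according to their first choice differing from $\sigma$, and we now know the class of the sum of each block. Take the first block that improves $u$. Refine it one choice at a time, always taking the first sub-block that improves $u$. The refinement needs only the classes of the grandchildren of the $\mathcal P$-nodes of the final strategy $\tau$, so it also costs $O(\lambda^h)$. Symmetrically, we can find the last improving strategy before $\sigma$.

*Summing an interval.* Let $s$ be the sum over a nonempty interval $I$ of strategies, given by its endpoints. Start at its first strategy, and repeatedly jump to the next strategy in $I$ that improves the class accumulated so far. After fewer than $|\bar{\mathbb U}|$ jumps we have the shortest nonempty prefix of $I$ whose sum $x$ satisfies $x\sim s$. Write $x=x'\oplus[\tau]$, where $\tau$ is the last strategy of this prefix. The interval giving $x'$ is empty, or the class of $x'$ is strictly above that of $s$.

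Symmetrically we find a suffix with sum $z=[\tau']\oplus z'$ and $z\sim s$. Idempotence gives $x\oplus s=s=s\oplus z$. Hence by (4),

$$s=x\oplus s\oplus z=x'\oplus[\tau]\oplus[\tau']\oplus z'.$$

Read the $d^h$ leaves of each of $\tau$ and $\tau'$, and compute $x'$ and $z'$ recursively. The recursion has depth at most $|\bar{\mathbb U}|$. Applied to the interval of all strategies, it computes the game value at cost $O(\lambda^h)$.

This algorithm is exact for all payoffs in $\mathbb U$, so the unread payoffs cannot affect the value. An unexpanded position can be given any value $u$, by putting $u$ on the leaves of a counter-strategy and $\mathbf 1$ elsewhere. Therefore [Settle] applies. ∎

### 4.4 Optimality of tropical pruning

**Theorem 1 (Sound and optimal tropical pruning).** Let $\mathcal A=(\mathbb U,\oplus,\odot)$ be a rational tropical algebra. In (b) and (c), let payoffs range over a finite set $\Gamma\subseteq\mathbb U$.

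**(a)** In the extended system every term reaches at most one value. If a term converges to $v$ without pruning, then so do all its reducts.

**(b)** Suppose $\mathbb U$ is finite or $\oplus$ is commutative. Some policy reduces every game on $T_h$ to its value $v$ at cost at most $C\lambda^h$, where $C$ depends only on $\mathcal A,\Gamma,b,d,v$. Conversely, suppose $\mathbf 0\ne\mathbf 1$ both lie in $\Gamma$, and let $v$ be the value of some uniform game. Then, as $h\to\infty$, every bounded-error algorithm has cost $\Omega(\lambda^h)$ on some game of value $v$.

**(c)** Suppose both operations are commutative. On every finite tree $T$, some policy reduces every game to its value $v$ at cost at most $C\,R(T)$, where $C$ depends only on $\mathcal A,\Gamma,v$.

In particular, if $2\le|\mathbb U|<\infty$ and all payoffs are allowed, the least worst-case cost of exact evaluation on $T_h$ is $\Theta(\lambda^h)$. If both operations also commute, it is $\Theta(R(T))$ on every finite tree.

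*Proof.* Part (a) is Lemma 2, and the upper bounds are Propositions 1 and 2.

For the lower bound in (b), take games $G,G'$ on $T_i$ with values $x,x'$. Place them below the first move of $T_{i+1}$. Give payoff $\mathbf 1$ to the remaining leaves below that move, and $\mathbf 0$ to the leaves below the other moves. The resulting value is $xx'$. Taking $x=\mathbf 1$ shows that a value attained at one height is attained at all greater heights.

Now let $G$ be a critical game with payoffs $\mathbf 1$ and $\mathbf 0$. Fix $G'$ of value $v$, or of value $\mathbf 1$ if $v=\mathbf 0$. The value of the combined game reveals the outcome of $G$, and equals $v$ for one of the two outcomes. Lemma 1(ii) gives the bound.

For finite $\mathbb U$, take the maximum of $C$ over $v$. The lower bound $R(T)$ follows by restricting payoffs to $\mathbf 0$ and $\mathbf 1$. ∎

*Remark 1 (Rationality is necessary).* Take a tropical algebra with neutral elements and a commutative, idempotent $\oplus$. If $\mathbf 1\oplus a=\mathbf 1$ for all $a$, then $x\oplus yx=x$ and $yx\oplus yxz=yx$, which together give rationality. So if the algebra is not rational, some $c=\mathbf 1\oplus a$ differs from $\mathbf 1$.

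The game with all payoffs $\mathbf 1$ has value $\mathbf 1$. Changing any one payoff to $c$ changes the value to $c$, since $c\oplus\mathbf 1=c$. An exact algorithm must therefore read every leaf. Among nontrivial finite algebras of this kind, the optimal cost on $T_h$ is thus $\Theta(\lambda^h)$ for the rational ones and exactly $n$ for all others.

*Remark 2 (Finiteness of $\Gamma$ cannot be dropped).* Over the nonnegative reals with $\min$ and $+$, give every leaf of $T_h$ the payoff $d^{-h}$. The value is $1$, and lowering any payoff lowers it. So an exact algorithm reads all leaves.

## 5 Choose-How-To-Divide and Conquer with integer costs

In the design style proposed in [2], the player chooses how to divide a problem and the opponent adds up the costs of the parts. For approximated parsing the value counts unmatched characters. The algebra is $(\mathbb N\cup\{\infty\},\min,+)$, with $\mathbf 1=0$ and $\mathbf 0=\infty$. Here we can determine how the constant of Theorem 1(b) depends on the value. Put

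$$\gamma=\log_d(bd/\lambda).$$

Then $b\,d^{1-\gamma}=\lambda$, and $0<\gamma<1$ by (1). For binary trees $\gamma=0.4925\ldots$.

### 5.1 Counting one unit at a time

Our procedure raises lower bounds incrementally, in the spirit of [12,13]. Each node draws a uniformly random order of its children when first visited, and keeps it. A call $\mathrm{next}(x)$ answers *more* or *done*, as follows.

- A leaf of payoff $a$ answers *more* to its first $a$ calls, and then *done*.
- A $\mathcal P$-node calls each of its children once, in order. It stops and answers *done* as soon as one of them does. Otherwise it answers *more*.
- An $\mathcal O$-node calls its first child that has not yet answered *done*. If the child answers *more*, so does the node. Otherwise the node continues in the same way with the next child, and answers *done* if none is left.

By induction, a node of value $a$ answers *more* exactly $a$ times before it answers *done*. The policy calls the root until it answers *done*. Any game that agrees on the leaves read produces the same run, and so has the same value. Hence [Settle] then applies.

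**Lemma 6 (Cost of counting).** Let $F_h(k)$ be the worst-case cost of the first $k+1$ calls to the root of $T_h$, stopping earlier if it answers *done*. Then $F_h(k)=O(\lambda^h(k+1)^\gamma)$, with a constant depending only on $b,d$.

*Proof.* The first call is randomized α-β, with the leaves of payoff $0$ counted as won. So $F_h(0)\le K\lambda^h$ for some $K\ge1$. Put

$$C=\frac{d}{d^{1-\gamma}-(d-1)^{1-\gamma}}\ \ge1.$$

We prove $F_h(k)\le CK\lambda^hk^\gamma$ for all $k\ge1$, by induction on $h$. For $h=0$ the cost is $1$.

In $T_{h+1}$, each child $y$ of the root receives at most $k+1$ calls. Suppose it passes $k_1+1,\dots,k_s+1$ calls to the $s\le d$ children it visits. Each call to $y$ causes one call to a child, plus one for each move to a new child. There are $s-1$ such moves, so $\sum_ik_i\le k$.

All answers are determined by values. Thus the $k_i$ depend only on the payoffs and on the orders drawn at the root and at $y$. Conditionally on these orders, the cost below $y$ is at most $\sum_iF_h(k_i)$. Suppose that $j$ of the $k_i$ are positive. By induction and concavity,

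$$\sum_iF_h(k_i)\le K\lambda^h\big(d-j+Cj^{1-\gamma}k^\gamma\big)\le CK\lambda^hd^{1-\gamma}k^\gamma.$$

The last step is an equality for $j=d$. For $j<d$ it follows from the choice of $C$ and from $k\ge1$. Summing over the $b$ children of the root, and using $b\,d^{1-\gamma}=\lambda$, completes the induction. ∎

**Theorem 2 (Optimal min-plus pruning).** For every integer $v\ge1$, the least worst-case cost of evaluating games on $T_h$ with payoffs in $\mathbb N\cup\{\infty\}$ and value at most $v$ is

$$\Theta\big(\min\{n,\ \lambda^hv^\gamma\}\big),$$

with constants depending only on $b,d$. The upper bound is attained by an exact policy that does not know $v$. The lower bound holds for bounded-error algorithms, even with payoffs in $\{0,1\}$.

*Proof.* The upper bound follows from Lemma 6, since at most $n$ leaves can be read.

For the lower bound, let $j=\min\{h,\lfloor\log_dv\rfloor\}$. Give won leaves the payoff $0$ and lost leaves the payoff $1$. In a critical game a lost $\mathcal O$-node has exactly one lost child. So a won critical game has value $0$, and a lost one has value exactly $1$.

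Put independent lost critical games on the $(bd)^j$ copies of $T_{h-j}$ in $T_h$. The root has value $d^j\le v$. If any one copy is replaced by a won critical game, the value becomes $d^j-1$.

Fix one copy, and regard the others as part of the algorithm's coins. The algorithm then determines the outcome of this copy with probability at least $2/3$. By Lemma 1(ii), it reads on average at least $l_{h-j}/3$ leaves there when all copies are lost. Summing over the copies gives

$$\Omega\big((bd)^j\lambda^{h-j}\big)=\Omega\big(\lambda^hd^{j\gamma}\big).$$

If $j=h$ this is $\Omega(n)$. Otherwise $d^j>v/d$, and it is $\Omega(\lambda^hv^\gamma)$. ∎

### 5.2 Comparison with the original rules

The next proposition bounds *every* reduction of the system of [2], including reductions chosen with advance knowledge of the payoffs.

**Proposition 3 (Limits of α-pruning).** Consider reductions to a value that use only the basic rules, [Will] and [Cut], and let $h\ge1$.

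(i) Some game on $T_h$, with payoffs in $\{0,1\}$ and value $0$, requires at least $n/b$ uses of [Payoff].

(ii) Let $b=d=2$, and also allow the entries of any list to be permuted at any time. Some game on $T_h$ of value $h+1$ requires at least $3^h=n^{0.792\ldots}$ uses of [Payoff].

By Lemma 6, our policy has cost $O(\lambda^h)$ on the first game and $O(n^{0.754})$ on the second.

*Proof.* (i) Put payoff $1$ below the first move and $0$ elsewhere. No rule applied to the root's list affects its first entry until that entry is a value. So the first move must be evaluated on its own. Lowering any of its $n/b$ payoffs changes its value, so by Lemma 2 all of them must be read.

(ii) Let $Z_i$ be the game on $T_i$ with all payoffs $0$. For $k>i$ define a game $G(i,k)$ on $T_i$. The game $G(0,k)$ is a leaf of payoff $k$, and

$$G(i+1,k)=\min\big\{\,G(i,k)+Z_i,\ \ G(i,k-1)+G(i,k-1)\,\big\}.$$

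In this recursion $k\ge2$, so $2k-2\ge k$. By induction $G(i,k)$ has value $k$, and it has $3^i$ leaves of positive payoff. We show that all positive leaves of $G(h,h+1)$ are read.

No $\mathcal P$-node has a grandchild of greater value. It follows that, throughout a reduction, a subterm standing for a node keeps the value of that node. Only [Will] needs checking. The inserted $\alpha$ is at least the value of the $\mathcal P$-node it comes from, hence at least that of the grandchild receiving it.

Suppose a step erases a position at or above an unread positive leaf. It must be a [Cut] at some $G(i+1,k)$, so $\beta\ge\alpha\ge k$. The erased $\prod$-list still contains a position. It therefore still has two entries, and $\beta$ is the value of one of its two children. Among the four grandchildren, only $G(i,k)$ has value at least $k$. So the other entry stands for $Z_i$, which has no positive leaf. This is a contradiction. ∎

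## 6 Conclusions and future work

Rationality, introduced in [2] to make pruning correct, also makes it efficient. On uniform trees, every nontrivial finite rational tropical algebra has the same optimal cost as win/lose games, up to a constant factor. For natural-number costs the optimal bound grows as the power $\gamma$ of the game value, until it reaches the size of the tree.

Our cost bounds leave two cases open: infinite algebras with non-commutative choice, and arbitrary trees when either operation is non-commutative. The constants in Theorem 1 may be very large, and it would be useful to determine them for algebras other than min-plus. Finally, we have counted only the payoffs read in a tree. Parsing games share positions, and an optimal policy that exploits memoization remains to be found.
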